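# Sign Savings in Layered Synthesis of Latent Gaussian Trees: Sharp Range and a Covering Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the layered synthesis scheme of Moharrer, Wei, Amariucai and Deng, random signs on the hidden nodes of a latent Gaussian tree lower the bound on the Gaussian codebook rate by $\Delta=I(X;B\mid Y)$. We ask how large this saving is and which feature of the tree decides it. Take uniform signs and any nonsingular tree with total rate $R$ and $k$ hidden nodes adjacent to observed ones. We prove that $\phi(R)\le\Delta\le k\phi(R/k)$ for an explicit concave function $\phi$, and that neither bound can be improved. When the observed nodes are leaves, we also determine $\Delta$ for each individual tree up to absolute constant factors. It is comparable to the integral, over all scales, of a covering number of the hidden nodes weighted by their signal-to-noise ratios. This formula extends to every hidden Gaussian vector that is totally positive up to signs, and it fails for general Gaussian vectors.

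## I. Introduction

Suppose that a Gaussian vector $X$ is to be generated from the hidden nodes of a latent Gaussian tree. Negating a hidden node changes the signs of its edge correlations but leaves the law of $X$ intact. Moharrer, Wei, Amariucai and Deng [1] turn this ambiguity into a source of randomness. Their synthesizer draws the hidden values $Y$ and the signs $B$ from separate codebooks, with rates

$$R_Y+R_B\ge I(X;Y,B),\qquad R_Y\ge I(X;Y). \tag{1}$$

The difference $\Delta=I(X;B\mid Y)$ between the two bounds is the part of the rate that the signs can take over. We call it the *sign saving*.

It is shown in [1] that uniform signs maximize $\Delta$. Its size is not determined there, because $Y$ is a Gaussian mixture with exponentially many components. The obvious bounds are the total rate and one bit per hidden node. We will see that $\Delta$ can be far below both, and that it is governed by the geometry of the hidden correlations.

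### A. Motivating Case Study

Take two adjacent hidden nodes with correlation $\rho$, each carrying two observed leaves. Give the four leaf edges a common weight, chosen so that the total rate is two bits.

At $\rho=0$ the model splits into two stars. Both signs are useful, and the saving is about $1.10$ bits. As $\rho\to1$, the two hidden values nearly always agree in sign, and the saving tends to about $0.78$ bits.

In between, the relative sign is uncertain only when the hidden values are within about $\sqrt{1-\rho^2}$ of zero. It affects $X$ only if the leaves can resolve values that small. The second sign is therefore worth about $\sqrt{1-\rho^2}$ when this scale is resolved, and less otherwise. Our covering formula makes this rule precise for many interacting nodes.

### B. Related Works

Rate bounds of the form (1) come from Wyner's common information [2] and soft covering [3]. Sign inputs for Gaussian trees appear in [1], [4], [5]. Later work characterizes resolvability for finite multiple-access channels [6] and the optimal common variable of a Gaussian star [7]. We know of no earlier result that gives the range of $\Delta$ or its order for a general tree.

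Several of our tools are borrowed.

- The formula for the binary-input channel in Lemma 1(i) follows directly from the I-MMSE relation [8], and we do not claim it as new.
- Latent Gaussian trees are known to be totally positive up to signs [9].
- The sign clusters of Appendix C are the Edwards–Sokal clusters [10], brought to Gaussian fields by Lupu [11] and Lupu and Werner [12]. Identity (10) is a discrete form of an electrical-network formula in [13].
- The averaging step (11) is a version of Foster's theorem [14].
- The covering integral resembles Dudley's [15], with the covering number in place of the square root of its logarithm.

### C. Contributions

- We find the exact range of the saving, given the total rate and the number of hidden nodes in the first layer. One star saves the least, and independent equal stars save the most.
- For trees whose observed nodes are leaves, we characterize the saving up to absolute constants. One formula uses covering numbers and another uses only Gaussian conditional variances. Both also apply to each layer of the hyper-chain trees in [1].
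- We prove this characterization for all hidden vectors that are totally positive up to signs, whatever cycles their graph has.

These results concern the information quantities in (1). They do not use the coding theorem of [1], and we claim no converse for it.

### D. Paper Organization

Section II sets up the model. Section III gives the range of the saving, and Section IV gives the covering formula with case studies. Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. The signal model with random signs

Logarithms are natural. A latent Gaussian tree is a centered, nonsingular Gaussian vector with unit variances that is Markov on a finite tree. Write $X$ for its observed nodes and $W$ for its hidden nodes, under one fixed choice of signs. Let $\bar W=(|W_v|)_v$ be the vector of magnitudes.

Let $B$ be a uniform sign vector independent of $(X,W)$, and put $Y_v=B_vW_v$. This is the mixture model of [1]. The signs of $Y$ are independent of $(X,W)$, so

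$$R:=I(X;Y,B)=I(X;W),\qquad I(X;Y)=I(X;\bar W),\qquad \Delta=I(X;W\mid\bar W).$$

For any other law of $B$, the vector $Y$ still determines $\bar W$. Our upper bounds on $\Delta$ therefore hold for all sign laws.

### B. Layer channels

Suppose that the observed nodes are leaves. The leaves attached to a hidden node $v$ can be replaced by the sufficient statistic

$$X_v=\sqrt{s_v}\,W_v+Z_v,\qquad v\in V. \tag{2}$$

Here the $Z_v$ are independent standard normal noises, and $s_v$ is the sum of $\rho_e^2/(1-\rho_e^2)$ over the leaf edges $e$ at $v$.

We call (2) a *layer channel* whenever $s_v\in[0,\infty)$ and $W$ is a centered Gaussian vector with a nonsingular correlation matrix $(\rho_{uv})$. In the hyper-chain trees of [1, Theorem 4], each node has one parent in the next layer. Taking $W$ to be layer $l+1$ and $X$ to be layer $l$ gives a layer channel, and $\Delta$ is the gap between the two rate bounds for that layer.

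We call $W$ *totally positive up to signs* if, after some coordinates are negated, its concentration matrix has nonpositive off-diagonal entries. Every subvector of a Gaussian tree has this property [9, Sec. 5].

## III. The Range of the Sign Saving

### A. One hidden node

Let $T$ have density $1/(2\cosh(\pi t/2))$ on $\mathbb R$, and put $\Lambda=1+T^2$. Define

$$\phi(t)=\mathbb E\left[\frac{1-\big(1+\Lambda(e^{2t}-1)\big)^{-1/2}}{\Lambda}\right],\qquad t\ge0.$$

Let $C(x)$ be the mutual information between a uniform sign $S$ and $\sqrt x\,S+Z$, with $Z$ standard normal. Lemma 1, proved in Appendix A, shows that $\phi(R)$ is the saving of a star.

**Lemma 1.**

(i) $C(x)=\mathbb E[(1-e^{-\Lambda x/2})/\Lambda]\ge\frac12(1-e^{-x})$.

(ii) If $W_v$ and a vector $U$ are jointly Gaussian and $I(W_v;U)=t<\infty$, then $I(W_v;U\mid\bar W_v)=\phi(t)$.

(iii) The function $\phi$ is increasing and strictly concave. It satisfies $\phi(0)=0$, $\phi'(t)\le e^{-t}$ and $\log2-\phi(t)\le e^{-t}\log2$.

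### B. Any number of hidden nodes

The next theorem, proved in Appendix B, allows observed nodes anywhere in the tree.

**Theorem 1.** *Consider a latent Gaussian tree in which $k\ge1$ hidden nodes have an observed neighbor, or any layer channel with $k$ inputs. Then*

$$\phi(R)\le\Delta\le k\,\phi(R/k). \tag{3}$$

*For all $R>0$ and $k\ge2$, every value strictly between these bounds is the saving of a tree with total rate $R$ and $k$ hidden nodes, each having at least three neighbors.*

**Remark 1.** Since $\phi(t)<t$ for $t>0$, the signs never replace the Gaussian codebook in (1). When $R>0$,

$$I(X;Y)\ge R-k\phi(R/k)>0.$$

For instance, suppose that the total rate is $k$ bits. The signs have enough entropy to supply all of it. Yet no tree lets them supply more than the fraction $\phi(\log2)/\log2\approx0.55$.

## IV. The Sign Saving of a Given Tree

### A. A covering formula

Consider a layer channel. Define the distance between hidden nodes by

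$$d(u,v)=\sqrt{1-\rho_{uv}^2},$$

and put $s(P)=\sum_{v\in P}s_v$. For $0<\varepsilon\le1$, let

$$\mathcal N(\varepsilon)=\min\sum_P\min\{1,\ \varepsilon^2s(P)\},$$

where the minimum is over all partitions of $V$ into cells $P$ of diameter at most $\varepsilon$. A cell counts fully if its observations resolve the scale $\varepsilon$, and fractionally otherwise.

Next, order the nodes in any way. Let $\sigma_v^-$ be the conditional standard deviation of $W_v$ given $(X_u)_{u<v}$, and let $\sigma_v^+$ be that given $(X_u)_{u\le v}$. Our main result is proved in Appendix D.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every layer channel whose input is totally positive up to signs, and every ordering of its nodes,*

$$c\int_0^1\mathcal N(\varepsilon)\,d\varepsilon\ \le\ \Delta\ \le\ \sum_v(\sigma_v^--\sigma_v^+)\ \le\ 3\sqrt2\int_0^1\mathcal N(\varepsilon)\,d\varepsilon. \tag{4}$$

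*In particular, (4) holds for every latent Gaussian tree whose observed nodes are leaves. The last two inequalities hold for all layer channels.*

The proof gives $c$ of order $10^{-6}$, and we have not tried to optimize it. Below, $\asymp$ means equality up to absolute constant factors.

**Remark 2.** Combining the chain rule with (4) gives

$$R=\sum_v\log\frac{\sigma_v^-}{\sigma_v^+},\qquad \Delta\asymp\sum_v(\sigma_v^--\sigma_v^+).$$

The total rate adds up the drops in the logarithm of the standard deviation. The saving adds up the drops in the standard deviation itself. Rate spent on refining a node that is already known accurately is thus mostly beyond the reach of the signs.

**Remark 3.** Nodes with $s_v=0$ do not affect $\mathcal N$. For trees with observed leaves, it therefore matters only up to a constant factor whether $Y$ contains all hidden nodes or just the first layer.

As all $s_v$ grow, $\Delta$ tends to $H(B\mid Y)$, and the method gives a much better constant for this limit. For nonempty $A\subseteq V$, let $L(A)$ be one plus the length of a minimum spanning tree of $(A,d)$, that is, of the Chow–Liu tree. Put $L(\emptyset)=0$. The following is proved in Appendix C.

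**Proposition 1.** *If $W$ is totally positive up to signs, then*

$$\tfrac15L(V)\log2\le H(B\mid Y)\le L(V)\log2.$$

### B. Case studies

**Example 1.** Place $k$ hidden nodes on a path, with squared correlation $e^{-1/k}$ on each hidden edge. Let $s_v=s/k$, where $s\ge1$. Then $d(u,v)^2\asymp|u-v|/k$, so

$$\mathcal N(\varepsilon)\asymp\min\{k,\ \varepsilon^{-2},\ \varepsilon^2s\},\qquad \Delta\asymp\min\{s^{1/4},\sqrt k\}.$$

The saving grows as the fourth root of the total signal-to-noise ratio. It stops at order $\sqrt k$, although $k$ signs are available and $R\to\infty$ as $s\to\infty$.

**Example 2.** The lower bound in (4) needs a hypothesis on $W$. Let $G_1,\dots,G_m$ be independent standard normals. Let $W$ list them together with the sums $(G_i+G_{i+1})/\sqrt2$, so that $k=2m-1$. The magnitudes determine every product $G_iG_{i+1}$, and hence $H(B\mid Y)=\log2$.

Add a little independent noise to each coordinate and renormalize, to make $W$ nonsingular. By Fano's inequality, $\Delta\le H(B\mid Y)\le2\log2$ when the noise is small enough. All distances exceed $1/2$, however, so $\int_0^1\mathcal N\ge k/4$ when every $s_v\ge16$.

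## V. Conclusion

For a given total rate, the sign saving lies between that of one star and that of independent equal stars. When the observed nodes are leaves, its order is decided by how many hidden nodes can be told apart at each scale. We leave open the best constants in (4), and a covering formula for trees with internal observed nodes.

## References

[1] A. Moharrer, S. Wei, G. T. Amariucai and J. Deng, "Layered synthesis of latent Gaussian trees," arXiv:1608.04484.

[2] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

[3] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[4] A. Moharrer, S. Wei, G. T. Amariucai and J. Deng, "Synthesis of Gaussian trees with correlation sign ambiguity: An information theoretic approach," arXiv:1601.06403.

[5] A. Moharrer, S. Wei, G. T. Amariucai and J. Deng, "Tree structured synthesis of Gaussian trees," arXiv:1701.04873.

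[6] M. Frey, I. Bjelaković and S. Stańczak, "The MAC resolvability region, semantic security and its operational implications," arXiv:1710.02342.

[7] M. M. Hasan, S. Wei and A. Moharrer, "Algebraic properties of Wyner common information solution under graphical constraints," arXiv:1901.06466.

[8] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[9] S. Lauritzen, C. Uhler and P. Zwiernik, "Maximum likelihood estimation in Gaussian models under total positivity," arXiv:1702.04031.

[10] R. G. Edwards and A. D. Sokal, "Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm," *Phys. Rev. D*, 1988.

[11] T. Lupu, "From loop clusters and random interlacements to the free field," *Ann. Probab.*, 2016.

[12] T. Lupu and W. Werner, "A note on Ising random currents, Ising-FK, loop-soups and the Gaussian free field," arXiv:1511.05524.

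[13] T. Lupu and W. Werner, "The random pseudo-metric on a graph defined via the zero-set of the Gaussian free field on its metric graph," arXiv:1607.06424.

[14] R. M. Foster, "The average impedance of an electrical network," *Reissner Anniversary Volume*, 1949.

[15] R. M. Dudley, "The sizes of compact subsets of Hilbert space and continuity of Gaussian processes," *J. Funct. Anal.*, 1967.

## Appendix A: Proof of Lemma 1

(i) By [8], $2C'(x)$ is the minimum mean-square error of $S$ given $O=\sqrt x\,S+Z$. This error equals $\mathbb E\operatorname{sech}^2(\sqrt x\,O)$. Relative to the standard normal law, $O$ has density $e^{-x/2}\cosh(\sqrt x\,o)$. The characteristic function of $T$ is $\operatorname{sech}$, so

$$2C'(x)=e^{-x/2}\,\mathbb E\operatorname{sech}(\sqrt x\,Z)=\mathbb Ee^{-\Lambda x/2}.$$

Since $\mathbb E\Lambda=2$, Jensen's inequality gives $2C'(x)\ge e^{-x}$. Integrating proves (i). Letting $x\to\infty$ shows that $\mathbb E\Lambda^{-1}=\log2$.

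(ii) Replace $U$ by its sufficient statistic $\sqrt\gamma\,W_v+Z$, where $\gamma=e^{2t}-1$. Given $\bar W_v$, the sign of $W_v$ is uniform, so the information is $\mathbb EC(\gamma W_v^2)$. Apply (i) and the identity $\mathbb Ee^{-aW_v^2/2}=(1+a)^{-1/2}$.

(iii) Differentiation gives

$$\phi'(t)=e^{-t}\,\mathbb E\big[(\Lambda-(\Lambda-1)e^{-2t})^{-3/2}\big].$$

As $\Lambda\ge1$, this is positive, strictly decreasing and at most $e^{-t}$. Finally,

$$\log2-\phi(t)=\mathbb E[\Lambda^{-1}(1+\Lambda\gamma)^{-1/2}]\le e^{-t}\log2.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

**Lower bound.** After whitening the noise, write $X=\Gamma W+Z$. Then $\|\Gamma W\|^2=\sum_j\gamma_jG_j^2$, where the $G_j$ are independent standard normals, $\gamma_j\ge0$ and $\prod_j(1+\gamma_j)=e^{2R}$. The unordered pair $\{W,-W\}$ determines $\bar W$. Hence

$$\Delta\ge I(X;W\mid\{W,-W\})=\mathbb EC(\|\Gamma W\|^2)=\mathbb E\left[\frac{1-\prod_j(1+\Lambda\gamma_j)^{-1/2}}{\Lambda}\right].$$

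Expanding the product and using $\Lambda\ge1$ gives $\prod_j(1+\Lambda\gamma_j)\ge1+\Lambda(e^{2R}-1)$. Thus $\Delta\ge\phi(R)$.

**Upper bound for layer channels.** Suppose that we add an observation $X'$ equal to a multiple of $W_v$ plus independent Gaussian noise. Put $a=I(W_v;X)$ and $b=I(W_v;X,X')$. Then $R$ grows by $b-a$, and $\Delta$ grows by

$$h(X'\mid X,\bar W)-h(X'\mid W_v)\le h(X'\mid X,\bar W_v)-h(X'\mid W_v)=\phi(b)-\phi(a). \tag{5}$$

The last step uses the chain rule and Lemma 1(ii). Adding the $X_v$ in order gives $k$ intervals $[a_v,b_v]$ with

$$R=\sum_v(b_v-a_v),\qquad \Delta\le\sum_v\big(\phi(b_v)-\phi(a_v)\big). \tag{6}$$

By concavity and $\phi(0)=0$, the last sum is at most $\sum_v\phi(b_v-a_v)\le k\phi(R/k)$.

**Upper bound for trees.** It suffices to establish (6) again. Root the tree at a hidden node. Add the nodes one at a time, each after its parent, and add the observed children of a hidden node immediately after that node. Let $X$ and $W$ denote the nodes present before a step. There are four kinds of step.

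1. An observed child of a hidden node is covered by (5).
2. An observed child of an observed node changes neither $R$ nor $\Delta$.
3. A hidden child of a hidden node leaves $R$ unchanged and cannot decrease $I(X;\bar W)$. So $\Delta$ does not grow.
4. A hidden child $W_v$ of an observed node is independent of $W$ given $X$. Put $a=I(W_v;W)$ and $b=I(W_v;X)$, so that $a\le b$. Then $R$ grows by $b-a$. By Lemma 1(ii), $I(X;\bar W)$ grows by
$$h(\bar W_v\mid\bar W)-h(\bar W_v\mid X)\ge h(\bar W_v\mid W)-h(\bar W_v\mid X)=[b-\phi(b)]-[a-\phi(a)].$$
So $\Delta$ grows by at most $\phi(b)-\phi(a)$.

For a fixed hidden node $v$, the intervals $[a,b]$ from its steps of kinds 4 and 1 are consecutive. They merge into one interval $[a_v,b_v]$. Only the $k$ nodes with an observed neighbor contribute, which proves (6).

**Sharpness.** Take a path of $k$ hidden nodes with edge correlation $\rho\in[0,1)$. Attach three leaves to each. Give all leaf edges the common weight that makes the total rate $R$; this weight is continuous in $\rho$.

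Given $\bar W$, the conditional information is bounded by $k\log2$ and continuous in the parameters. The law of $\bar W$ is continuous in total variation. Hence $\Delta$ is continuous in $\rho$, and at $\rho=0$ it equals $k\phi(R/k)$.

Now use the path order in (6). We have $a_1=0$, $b_v\le R$ and

$$1-e^{-2a_{v+1}}=\rho^2(1-e^{-2b_v}).$$

As $\rho\to1$, we get $a_{v+1}-b_v\to0$ and $b_k\to R$. The upper bound in (6) then telescopes to $\phi(R)$, so $\Delta\to\phi(R)$. The intermediate value theorem finishes the proof. $\blacksquare$

## Appendix C: Sign Clusters and Proof of Proposition 1

Negating coordinates changes none of our quantities. We may therefore assume that the concentration matrix of $W$ has off-diagonal entries $-J_{uv}\le0$.

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. The block inversion formulas then give three standard facts.

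- For each $A\subseteq V$, the concentration matrix $K^A$ of $W_A$ has off-diagonal entries $-J^A_{uv}\le0$.
- The regression coefficients of $W$ on $W_A$ are nonnegative.
- Covariances and conditional covariances are nonnegative, so $\rho_{uw}\ge\rho_{uv}\rho_{vw}\ge0$.

The last fact shows that $d^2$ satisfies the triangle inequality:

$$d(u,w)^2\le1-\rho_{uv}^2\rho_{vw}^2\le d(u,v)^2+d(v,w)^2. \tag{7}$$

We use the convention $d(u,\emptyset)=1$.

**Clusters.** Take independent uniform variables $U_{uv}$ on $(0,1)$. Call the pair $uv$ *open* if $U_{uv}>\exp(-2J_{uv}W_uW_v)$. Let $\omega$ be the set of open pairs, and call its connected components *clusters*.

In the joint density of $(W,\omega)$, the factor $e^{J_{uv}w_uw_v}$ becomes

$$e^{-J_{uv}|w_uw_v|}\ \text{ for a closed pair},\qquad 2\sinh(J_{uv}|w_uw_v|)\,\mathbf 1\{w_uw_v>0\}\ \text{ for an open pair}. \tag{8}$$

Thus $W$ has constant sign on each cluster, and negating a cluster preserves the joint density. Given $(\bar W,\omega)$, the cluster signs are independent and uniform.

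The key estimate says that there are many clusters. Define

$$q(\theta)=\sqrt{2/\pi}\int_\theta^\infty\exp\Big(-\tfrac92y^2-\tfrac{4y}{\sqrt{2\pi}}\Big)\,dy.$$

**Lemma 2.** *Let $A\subseteq V$ and $\theta\ge0$. The expected number of clusters that contain a node $u\in A$ with $|W_u|\ge\theta\,d(u,A\setminus\{u\})$ is at least $q(\theta)L(A)$.*

*Proof.* For $v\in A$, let $E_v$ be the event that the cluster of $v$ contains no other node of $A$. We first show that every nonempty $A$ has a node $v$ for which

$$\mathbb P(E_v,\ |W_v|\ge\theta r)\ge q(\theta)\,r,\qquad r=d(v,A\setminus\{v\}). \tag{9}$$

Sums over $u$ below run over $A\setminus\{v\}$.

*Step 1: a conditional bound for any $v$.* Let $w\in(0,\infty)^A$, and let $w^*$ be $w$ with $w_v$ negated. Negating the cluster of $v$ maps $E_v\cap\{W_A=w\}$ bijectively onto $E_v\cap\{W_A=w^*\}$, and it preserves the density. When $W_A=w^*$, the event $E_v$ holds automatically, because $v$ is the only negative node of $A$. Writing $p_A$ for the density of $W_A$, we obtain

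$$\mathbb P(E_v\mid W_A=w)=\frac{p_A(w^*)}{p_A(w)}=\exp\Big(-2w_v\sum_uJ^A_{uv}w_u\Big). \tag{10}$$

Now assume only that $w_v>0$. Conditionally on $W_A=w$, the vector $W$ is a nondecreasing function of $w$ plus a residual whose law does not depend on $w$. Fix the residual and the uniforms. The cluster of $v$ consists of positive nodes, so raising $w$ keeps its open pairs open. Hence $\mathbb P(E_v\mid W_A=w)$ is nonincreasing in $w$.

Raise each nonpositive $w_u$ to $\delta>0$, apply (10), and let $\delta\to0$. This gives

$$\mathbb P(E_v\mid W_A=w)\ge\exp\Big(-2w_v\sum_uJ^A_{uv}w_u^+\Big).$$

*Step 2: the choice of $v$.* The matrix $K^A$ inverts the correlation matrix of $W_A$, so $K^A_{vv}=1+\sum_uJ^A_{uv}\rho_{uv}$. Therefore

$$0<\mathbf 1'K^A\mathbf 1=\sum_{v\in A}\Big(1-\sum_uJ^A_{uv}(1-\rho_{uv})\Big). \tag{11}$$

Choose a node $v$ whose summand is positive. Since $1-\rho^2\le2(1-\rho)$, it satisfies

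$$\sum_uJ^A_{uv}\,d(u,v)^2\le2.$$

*Step 3: integration.* Let $y>0$. Given $W_v=ry$, the variable $W_u$ has mean $\rho_{uv}ry$ and standard deviation $d(u,v)\ge r$. So

$$\mathbb E[W_u^+\mid W_v=ry]\le ry+\frac{d(u,v)}{\sqrt{2\pi}}\le\frac{d(u,v)^2}{r}\Big(y+\frac1{\sqrt{2\pi}}\Big).$$

Steps 1 and 2 and Jensen's inequality now yield

$$\mathbb P(E_v\mid W_v=ry)\ge\exp\Big(-4y^2-\tfrac{4y}{\sqrt{2\pi}}\Big).$$

By symmetry, the same bound holds given $W_v=-ry$. Since $r\le1$, the density of $|W_v|/r$ is at least $r\sqrt{2/\pi}\,e^{-y^2/2}$. Integrating over $y\ge\theta$ proves (9).

*Step 4: removing nodes.* Apply (9) to $A$, remove the chosen node, and repeat. This labels $A$ as $v_1,\dots,v_m$, where $v_i$ is the node chosen for $\{v_1,\dots,v_i\}$. Put

$$r_i=d(v_i,\{v_1,\dots,v_{i-1}\})\ge d(v_i,A\setminus\{v_i\}).$$

With probability at least $q(\theta)r_i$, the node $v_i$ shares its cluster with no earlier node and has $|W_{v_i}|\ge\theta r_i$. Nodes with this property lie in distinct clusters.

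Finally, $r_1=1$, and joining each later node to its nearest predecessor gives a spanning tree. Thus $\sum_ir_i\ge L(A)$. $\blacksquare$

**Proof of Proposition 1.** We have $H(B\mid Y)=H(\operatorname{sgn}W\mid\bar W)$. Conditioning further on $\omega$ leaves $\log2$ per cluster. Lemma 2 with $A=V$ and $\theta=0$ therefore gives the lower bound $q(0)L(V)\log2$. By Jensen's inequality,

$$q(0)=\tfrac13\,\mathbb E\exp\Big(-\tfrac{4|Z|}{3\sqrt{2\pi}}\Big)\ge\tfrac13e^{-4/(3\pi)}>\tfrac15.$$

For the upper bound, apply the chain rule along a minimum spanning tree. The root contributes $\log2$. Since $e^{-I(W_u;W_v)}=d(u,v)$, Lemma 1 shows that an edge $uv$ contributes at most

$$H(\operatorname{sgn}W_v\mid W_u,\bar W_v)=\log2-\phi(I(W_u;W_v))\le d(u,v)\log2.\qquad\blacksquare$$

## Appendix D: Proof of Theorem 2

**The second inequality.** In (6) we have $e^{-a_v}=\sigma_v^-$ and $e^{-b_v}=\sigma_v^+$. Since $\phi'(t)\le e^{-t}$, it follows that $\Delta\le\sum_v(\sigma_v^--\sigma_v^+)$.

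**The third inequality.** For $0\le x\le s_v$, let $\sigma_v(x)$ be the conditional standard deviation of $W_v$ given $(X_u)_{u<v}$ and $\sqrt x\,W_v+Z_v$. Then $\sigma_v(x)^{-2}=(\sigma_v^-)^{-2}+x$, and so

$$\sigma_v^--\sigma_v^+=\frac12\int_0^{s_v}\sigma_v(x)^3\,dx. \tag{12}$$

Fix $\varepsilon$ and a partition attaining $\mathcal N(\varepsilon)$. For $v$ in a cell $P$, put

$$m=x+\sum_{u\in P,\ u<v}s_u.$$

If $m>0$, a linear combination of the available observations in $P$ equals $W^*+Z/\sqrt m$. Here $W^*$ is a convex combination of variables $\pm W_u$, with signs chosen to make their correlations with $W_v$ nonnegative. It has variance at most $1$ and covariance at least $\sqrt{1-\varepsilon^2}$ with $W_v$. Hence

$$\sigma_v(x)^2\le1-\frac{1-\varepsilon^2}{1+1/m}\le\varepsilon^2+\frac1m.$$

So $\sigma_v(x)>\sqrt2\,\varepsilon$ forces $m<\varepsilon^{-2}$.

As $(v,x)$ runs through the cell, $m$ runs through $[0,s(P)]$ at unit speed. The set of all $(v,x)$ with $\sigma_v(x)>\sqrt2\,\varepsilon$ therefore has measure at most

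$$\sum_P\min\{s(P),\varepsilon^{-2}\}=\mathcal N(\varepsilon)/\varepsilon^2.$$

For $0\le\sigma\le1$ we have $\sigma^3=6\sqrt2\int_0^1\varepsilon^2\,\mathbf 1\{\sigma>\sqrt2\varepsilon\}\,d\varepsilon$. Substituting this in (12) and summing over $v$ gives the third inequality.

**The first inequality.** We use the sign convention and the clusters of Appendix C.

*Step 1: from information to a cluster count.* Given $(\bar W,\omega)$, the clusters $Q$ form independent binary-input channels, with signal-to-noise ratios $\mathcal E_Q=\sum_{u\in Q}s_uW_u^2$. Conditioning reduces entropy, so Lemma 1(i) gives

$$\Delta=h(X\mid\bar W)-h(Z)\ge h(X\mid\bar W,\omega)-h(Z)=\mathbb E\sum_QC(\mathcal E_Q)\ge\frac12\,\mathbb E\sum_Q(1-e^{-\mathcal E_Q}).$$

Introduce thresholds $\eta_u$, independent of each other and of everything else, with $\mathbb P(\eta_u>x)=e^{-s_ux^2}$. Thus $\eta_u=\infty$ if $s_u=0$. Given $(W,\omega)$, the quantity $1-e^{-\mathcal E_Q}$ is the probability that some $u\in Q$ has $|W_u|\ge\eta_u$. So $2\Delta$ is at least the expected number of clusters containing such a node.

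*Step 2: a separated random set.* Start with $A=\emptyset$ and scan the nodes in increasing order of $\eta_u$. Add $u$ when its distance to the current set exceeds $\eta_u$. The final set satisfies

$$d(u,A)\le\eta_u\quad(u\in V),\qquad \eta_u<d(u,A\setminus\{u\})\quad(u\in A). \tag{13}$$

For the second property, note that a node $u'$ added after $u$ has $d(u,u')>\eta_{u'}\ge\eta_u$.

The set $A$ depends only on the thresholds. Condition on them and apply Lemma 2 with $\theta=1$. By (13) and Step 1,

$$\Delta\ge\tfrac12q(1)\,\mathbb EL(A). \tag{14}$$

*Step 3: packing at all scales.* Let $M(\varepsilon)$ be the largest size of a subset of $A$ whose pairwise distances exceed $\varepsilon$. By (7), $\min\{d^2,\varepsilon^2\}$ is a metric.

Consider a closed walk that traverses each edge $e$ of a minimum spanning tree of $A$ twice, and write $d_e$ for the length of $e$. The walk visits every point of such a subset. If $M(\varepsilon)\ge2$, it follows that

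$$M(\varepsilon)\,\varepsilon^2\le2\sum_e\min\{d_e^2,\varepsilon^2\}.$$

For nonempty $A$ we thus have $M(\varepsilon)\le1+2\sum_e\min\{1,d_e^2/\varepsilon^2\}$. Integrating gives

$$\int_0^1M(\varepsilon)\,d\varepsilon\le4L(A), \tag{15}$$

which also holds for empty $A$.

*Step 4: comparison with $\mathcal N$.* Fix $0<\varepsilon\le1/\sqrt6$ and put $\Pi=\{u:\eta_u\le\varepsilon\}$. Call $u$ *far* if $d(u,\Pi)>\varepsilon$. Call $u$ *lonely* if $u\in\Pi$ and $d(u,\Pi\setminus\{u\})>\varepsilon$.

Every lonely node is added to $A$, because all nodes scanned before it lie in $\Pi$. Lonely nodes are also more than $\varepsilon$ apart, so there are at most $M(\varepsilon)$ of them. Independence of the thresholds gives

$$\mathbb P(u\text{ lonely})=(e^{\varepsilon^2s_u}-1)\,\mathbb P(u\text{ far})\ge\varepsilon^2s_u\,\mathbb P(u\text{ far}).$$

Summing over $u$, we get

$$\varepsilon^2\,\mathbb E\,s(\text{far nodes})\le\mathbb EM(\varepsilon). \tag{16}$$

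Let $F\subseteq A$ attain $M(\varepsilon)$. A node that is not far is within $\varepsilon$ of $\Pi$. By (13), each node of $\Pi$ is within $\varepsilon$ of $A$. By maximality, each node of $A$ is within $\varepsilon$ of $F$. So (7) puts every node that is not far within $\sqrt3\,\varepsilon$ of $F$.

Group these nodes by a nearest point of $F$. By (7), the resulting cells have diameter at most $\sqrt6\,\varepsilon$. Make each far node a cell of its own. This partition shows that

$$\mathcal N(\sqrt6\,\varepsilon)\le M(\varepsilon)+6\varepsilon^2s(\text{far nodes}).$$

Taking expectations and using (16) gives $\mathcal N(\sqrt6\,\varepsilon)\le7\,\mathbb EM(\varepsilon)$. Together with (15) and (14), this yields

$$\int_0^1\mathcal N(\varepsilon)\,d\varepsilon\le28\sqrt6\;\mathbb EL(A)\le\frac{56\sqrt6}{q(1)}\,\Delta.$$

The first inequality in (4) therefore holds with $c=q(1)/(56\sqrt6)$. $\blacksquare$
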